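# Superpixel-based image segmentation with near-optimal worst-case loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpixel methods fix a coarse partition before a segmentation model is solved, and merging cannot recover what is lost in this step. We determine the worst-case loss in boundary length up to logarithmic factors. For an image with $N$ pixels and any edge indicator of bounded contrast, we construct one superpixel hierarchy in near-linear time. At its level with $m$ superpixels, every segmentation can be made constant on superpixels by relabeling only pixels within distance $\delta$ of its boundary, while its edge-weighted length grows by a factor $1+O(h\log^4 m/\delta)$, where $h=\sqrt{N/m}$. In the worst case, no partition into $m$ sets does better than $1+\Omega(h/(\delta\log^2m))$. Thus about $N/(\varepsilon\delta)^2$ superpixels are necessary and sufficient for accuracy $\varepsilon$. Consequently, a number of superpixels independent of the resolution preserves, within a factor $1+\varepsilon$, the minimum of every length-regularized model with a Lipschitz fidelity term. This includes squared 2-Wasserstein histogram terms.

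## 1. Introduction

Many segmentation methods work in two stages. Pixels are first grouped into superpixels [RM, A+], and regions are then assembled from these groups. The second stage can afford expensive region descriptors because it has few variables. A recent example is the method of Huang, Alpers, Chen and Lei [HACL], which merges Power-SLIC superpixels [FA] using squared 2-Wasserstein distances between histograms.

Guarantees for such methods usually assume that the first stage has succeeded. The recovery theorem in [HACL] concerns regions that are already unions of superpixels. Geiping et al. [GGBM] prove that a minimal partition problem keeps its optimal value on a superpixel graph, provided the superpixel boundaries contain the boundary of a minimizer. However, superpixels are computed before the model, its parameters and the user's markers are known. How many are needed to serve all later choices?

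A square grid already comes close in position to every boundary. The difficulty is adherence. Boundaries are charged by a length that is small along image edges, and a boundary lying one pixel off an edge loses this discount. The edges may be arbitrarily rough, and superpixels cannot follow all of them.

In contrast to the results above, we assume nothing about the segmentation and no regularity of the edge indicator beyond upper and lower bounds. Our contributions are the following.

- We construct a single merge sequence whose levels approximate **every** segmentation, with any number of labels. Tolerance $\delta$ and relative excess length $\varepsilon$ are attained with $N/(\varepsilon\delta)^2$ superpixels, up to logarithmic factors (Theorem 6.1).
- We prove that this number is necessary up to logarithmic factors, even for two regions and disconnected superpixels (Theorem 6.2).
- We show that anisotropic power diagrams, the cells used by Power-SLIC, admit no such guarantee independent of the resolution (Proposition 6.3).
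- We deduce a resolution-independent approximation guarantee for a large class of variational models (Corollary 6.4).
- We compute the hierarchy in $O(N\log^3N)$ time (Proposition 5.1).

Section 2 fixes notation and Section 3 reviews related work. Sections 4 and 5 describe the hierarchy and its computation. Section 6 states the results and Section 7 discusses their limits. The proofs are in the appendices.

## 2. Notation and mathematical background

Logarithms have base two. The domain $\Omega$ consists of $N=M^2$ pixels, viewed as the closed unit squares tiling $[0,M]^2$. Distances between subsets of the plane are taken in the maximum norm. For $m$ superpixels we write $h=\sqrt{N/m}$.

### 2.1. Segmentations and boundary length

Let $\Gamma$ be the plane graph of pixel corners and pixel sides. Its edges on the boundary of the square form the *frame*, and the others are *interior*. An *edge indicator* assigns a weight $g(e)\in[1,\Lambda]$ to each interior edge. We set $g=1$ on the frame. Implicit constants depend only on $\Lambda$.

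A *segmentation* $u$ assigns a label to each pixel. Its boundary $\partial u$ is the set of interior edges between differently labeled pixels, and
$$\operatorname{Per}_g(u)=\sum_{e\in\partial u}g(e).$$
A *$\delta$-displacement* of $u$ is a segmentation that uses only labels of $u$ and agrees with $u$ at every pixel farther than $\delta$ from $\partial u$.

A *merge sequence* is a sequence of partitions $\mathcal Q_N,\dots,\mathcal Q_1$ that starts with the single pixels and unites two adjacent regions at each step. Thus $\mathcal Q_m$ consists of $m$ connected superpixels.

### 2.2. Geodesics and faces

Path lengths are measured with $g$. We write $d$ for distance in $\Gamma$ and $d_H$ for distance in a graph $H$. Ties are broken by adding infinitesimal, rationally independent amounts to the weights. The unique shortest path between two vertices is their *geodesic*. Two geodesics meet in a common subpath or not at all. The sides of the frame are geodesics.

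The *faces* of an edge set are the bounded faces of its union with the frame. They are the connected sets of pixels that it cuts out. We use the following count.

**(E)** Suppose a plane graph is a union of $r$ paths and cycles, any two of which meet in $O(1)$ components. If $p$ pairs meet, the graph has $O(r+p)$ bounded faces.

Indeed, adding a path or cycle that meets the current graph in $t$ components raises the cycle rank by at most $t+1$.

## 3. Related work and segmentation models

### 3.1. Variational methods

Edge-weighted length is the regularizer of geodesic active contours and of contrast-sensitive graph cuts [CKS, BJ]. We consider energies
$$\mathcal E(u)=\operatorname{Per}_g(u)+\mathcal F(u),\qquad \mathcal F\ge0,\qquad |\mathcal F(u)-\mathcal F(u')|\le \frac LM\,|\{u\ne u'\}|. \tag{1}$$
The factor $1/M$ arises when a fixed model on the unit square is discretized, so $L$ does not depend on the resolution.

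One example is
$$\mathcal F(u)=\frac LM\inf_\theta\Big(R(\theta)+\sum_{p\in\Omega}\phi(p,u(p),\theta)\Big),\qquad R\ge0,\quad 0\le\phi\le1 .$$
This covers the Chan–Vese term [CV] and local fitting terms [LKGD] with bounded residuals.

A second example compares histograms, as in [SS, RP]. Let $\Omega_i$ be the region with label $i$ and $v_{\Omega_i}$ its histogram on a palette of diameter at most one. With $\mathcal W_2$ the 2-Wasserstein distance, put
$$\mathcal F(u)=\frac L{2M}\sum_i|\Omega_i|\,\mathcal W_2^2(v_{\Omega_i},v_i^*).$$
The reference histograms $v_i^*$ may be prescribed or optimized. By Kantorovich duality, $|A|\,\mathcal W_2^2(v_A,v^*)$ is a maximum of sums $\sum_{p\in A}(\varphi(c_p)+\langle\psi,v^*\rangle)$, where $c_p$ is the color of $p$. For conjugate potentials each summand lies in $[-1,1]$, so (1) holds.

### 3.2. Superpixel generation

SLIC [A+] clusters pixels in position and color. Power-SLIC [FA] produces an *anisotropic power diagram*: each pixel is assigned to the least of $m$ quadratic functions at its center, with ties broken by index. These methods and their hierarchical relatives [WGC] are assessed on annotated data [SHL]. Cut pursuit [LO] adapts a partition to one given energy. We know of no earlier bound on the number of superpixels needed to preserve the weighted length of all segmentations.

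### 3.3. Sparse planar networks

Aldous and Kendall [AK] obtain small additive detours in the Euclidean plane from random lines. For planar graphs, Klein [K2] preserves boundary distances within $1+\varepsilon$ by a subgraph of $O(\varepsilon^{-4})$ times the boundary length. Distances and cuts among $k$ terminals can be preserved by graphs of size $\widetilde O(k/\varepsilon^{O(1)})$ [CC, CT, F+].

A polynomial bound for our problem is within reach of these methods. For example, one can take all geodesics of length $O(\delta)$ between points of an $\varepsilon\delta$-grid and count crossings as in [KNZ], which gives $O(N\delta^{-2}\varepsilon^{-8})$ faces. We determine the correct power of $\varepsilon$ and attain it for all $m$ and $\delta$ at once.

We borrow the crossing count from [KNZ] and the term "brick" from [BKM]. The exchange step in Lemma A.1 is the familiar Monge property of planar distances; see [AGMW]. That few terminals can select exponentially many planar cuts is known from [KPZ]. Our lower bound uses a different construction, with bounded weights and controlled margins.

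## 4. Proposed superpixel hierarchy

We construct nested subgraphs $H_\eta\subseteq\Gamma$, where $\eta$ is a precision. Their faces will be the superpixels.

### 4.1. Walls and bricks

Let $s_{\max}$ be the least power of two that is at least $M$. For a power of two $s$, let $Z_s$ be the set of vertices each of whose coordinates is a multiple of $s$ or equals $M$. Let $T_s$ be the union of the geodesics between horizontally or vertically consecutive points of $Z_s$, and put
$$S_s=T_s\cup T_{2s}.$$
The geodesics forming $S_s$ are the *walls* of scale $s$. The graph $S_s$ is connected and contains the frame.

For a face $F$ of $S_s$, cut $\Gamma$ open along the boundary walk of $F$ and keep the part inside $F$. The result is a plane graph $B_F$, called a *brick*, whose outer face is bounded by a cycle $C_F$. The natural map $B_F\to\Gamma$ preserves weights and is injective off $C_F$.

### 4.2. Fans

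Let $B$ be a brick with boundary $C$. Let $q\ge0$ be the least integer with $g(C)\le2^q\eta$. Measure position along $C$ from a vertex $a_0$, which also has position $g(C)$. For $1\le i<2^q$, let $a_i$ be the first vertex at position at least $i\,g(C)/2^q$. Let $i'$ be $i$ minus the largest power of two dividing $i$.

The *$\eta$-fan* of $B$ consists of the following geodesics of $B$.

1. The geodesics from $a_0$ to all $a_i$.
2. For each $i\ge1$ with $a_i\ne a_{i'}$, put
$$\varphi_i(b)=d_B(a_i,b)-d_B(a_{i'},b).$$
On each of the two closed arcs of $C$ between $a_i$ and $a_{i'}$, group the vertices by the value of $\lfloor\varphi_i/\eta\rfloor$. In each group take the vertex nearest to $a_{i'}$ along the arc, and add the geodesic from $a_i$ to it.

For a power of two $\eta$ with $1\le\eta\le s_{\max}$, define $H_\eta$ as the union of the graphs $S_s$ and the images of the $\eta'$-fans of their bricks, over all powers of two with $\eta\le\eta'\le s\le s_{\max}$. Then $H_{2\eta}\subseteq H_\eta$.

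## 5. Algorithm for the hierarchy

### 5.1. Merging

**Algorithm 1.**

1. Compute the walls, bricks and fans at all scales.
2. Give each interior edge as its rank the largest $\eta$ for which it lies in $H_\eta$, or zero if there is none.
3. Start with single pixels and process the interior edges by increasing rank. Whenever an edge separates two different regions, merge them.

After all edges of rank below $\eta$ have been processed, the regions are the faces of $H_\eta$. Hence $\mathcal Q_m$ refines these faces whenever there are at most $m$ of them. The only input is $g$.

### 5.2. Computational cost

**Proposition 5.1.** *In the unit-cost RAM model, Algorithm 1 has a randomized implementation that runs in $O(N\log^3N)$ time and succeeds with probability at least $1-1/N$.*

The proof is in Appendix D.

## 6. Results

### 6.1. Approximation of all segmentations

**Theorem 6.1.** *For every $\Lambda$ there is a constant $C\ge1$ such that the merge sequence of Algorithm 1 has the following property. Let $2\le m\le N$, put*
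$$\Delta_m=Ch\log^4m,$$
*and let $\delta$ be an integer with $\Delta_m\le\delta\le M/2$. Then every segmentation $u$ has a $\delta$-displacement $u'$ that is constant on each superpixel of $\mathcal Q_m$ and satisfies*
$$\operatorname{Per}_g(u')\le\Big(1+\frac{\Delta_m}{\delta}\Big)\operatorname{Per}_g(u),\qquad |\{u'\ne u\}|\le C\delta\operatorname{Per}_g(u).$$

The proof is in Appendices A and B.

### 6.2. Lower bounds

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ and $\delta$ be integers with*
$$c^{-1}\log m\le h\le\delta\le cM/\log m.$$
*Then there is an edge indicator with values in $\{1,\dots,5\}$ such that, for every partition of $\Omega$ into at most $m$ sets, some segmentation $u$ into two connected regions satisfies*
$$\operatorname{Per}_g(u')\ge\Big(1+\frac{ch}{\delta\log^2m}\Big)\operatorname{Per}_g(u)$$
*for every $\delta$-displacement $u'$ of $u$ that is constant on these sets.*

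A grid of about $N/\delta^2$ squares locates all boundaries to within $\delta$. By the two theorems, also preserving their weighted length within $1+\varepsilon$ costs a further factor $\varepsilon^{-2}$, up to logarithms.

The superpixels must be allowed irregular shapes.

**Proposition 6.3.** *For all $\Lambda\geq 1$ and $M\ge4$ there are an edge indicator with values in $\{1,\Lambda\}$ and a two-region segmentation $u$ with the following property. Every $\delta$-displacement $u'$ of $u$ that is constant on the cells of an anisotropic power diagram with $m$ cells satisfies*
$$\operatorname{Per}_g(u')\ge\Lambda\Big(1-O\Big(\frac\delta M+\frac{m^2}{\sqrt M}\Big)\Big)\operatorname{Per}_g(u).$$

Both results are proved in Appendix C.

### 6.3. Variational and marker-based models

**Corollary 6.4.** *There is a constant $C'$, depending only on $\Lambda$, with the following property. Let $L\ge1$, $0<\varepsilon\le1$ and*
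$$C'L^2\varepsilon^{-4}\log^8(2L/\varepsilon)\le m\le N.$$
*For every energy of the form (1), its minimum over segmentations constant on $\mathcal Q_m$ is at most $1+\varepsilon$ times its minimum over all segmentations.*

The same superpixels therefore serve every fidelity term in Section 3.1, every palette and every number of labels.

Theorem 6.1 also preserves all markers farther than $\delta$ from the boundary. For marker-based minimum cuts its loss is optimal up to logarithms: in Theorem 6.2, take all pixels farther than $\delta$ from $\partial u$ as markers.

## 7. Conclusion

With $m$ superpixels, the best worst-case product of boundary tolerance and relative excess length is the superpixel spacing $\sqrt{N/m}$, up to logarithmic factors. One hierarchy attains this at all levels.

The results concern planar images and edge indicators of bounded contrast. They show that good superpixel segmentations exist, without asserting that a particular merging rule finds them, and a displaced region need not stay connected. The constants are not tuned for practical use. We have not shown that the power $\varepsilon^{-4}$ in Corollary 6.4 is optimal. That exponent and the three-dimensional case remain open here.

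## Appendix A. Distances and faces of the networks

**Lemma A.1.** *The $\eta$-fan of $B$ has $O((q+1)2^q)$ paths. Its union $H$ with $C$ satisfies*
$$d_H(a,b)\le d_B(a,b)+(q+4)\eta\qquad\text{for all } a,b\in C.$$

*Proof.* Since $|\varphi_i|\le d_B(a_i,a_{i'})$, index $i$ contributes at most $4d_B(a_i,a_{i'})/\eta+4$ paths. For a fixed value of $i-i'$, the forward arcs from $a_{i'}$ to $a_i$ are edge-disjoint, so their lengths sum to at most $2^q\eta$. There are $q$ values of $i-i'$, which proves the count.

Put $e(a)=\max_{b\in C}(d_H(a,b)-d_B(a,b))$. Every vertex of $C$ lies within $\eta$ of some $a_i$ along $C$. Hence $e(a_0)\le2\eta$, and $e(a)\le\max_ie(a_i)+2\eta$ for every $a\in C$. The map $i\mapsto i'$ reaches zero in at most $q$ steps. It therefore suffices to prove
$$e(a_i)\le e(a_{i'})+\eta .$$

Write $a=a_i$ and $a'=a_{i'}$, and assume $a\ne a'$. Let $b\in C$, and let $b^*$ be the vertex selected from its group. The vertices $a,b,b^*,a'$ occur in this order on $C$, possibly with coincidences. By planarity, the fan path from $a$ to $b^*$ meets a shortest $H$-path from $a'$ to $b$. Exchanging their ends at a common vertex gives a walk in $H$ from $a$ to $b$ and a walk from $a'$ to $b^*$. Thus
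$$
\begin{aligned}
d_H(a,b)&\le d_B(a,b^*)+d_H(a',b)-d_B(a',b^*)\\
&\le\varphi_i(b)+\eta+d_B(a',b)+e(a')\\
&=d_B(a,b)+\eta+e(a').\qquad\square
\end{aligned}
$$

**Lemma A.2.** *For each scale $s$:*

1. *Walls have length $O(s)$, and faces of $T_s$ and $S_s$ have diameter $O(s)$.*
2. *A square of side $s$ meets $O(1)$ walls and $O(1)$ faces of $S_s$.*
3. *Geodesics in a brick $B_F$ are unique. The cycle $C_F$ consists of $O(1)$ geodesics of $B_F$ and has length $O(s)$.*

*Proof.* A wall has length at most $2\Lambda s$, so it stays within that distance of its ends. This also bounds the number of walls meeting a square.

Enclose a pixel $p$ in a rectangle of diameter $O(s)$ with corners in $Z_s$, such that each side lies on the frame or is farther than $\Lambda s$ from $p$. Replace the segments between consecutive points of $Z_s$ on its boundary by geodesics. Frame segments are unchanged, and each other replacement takes place inside a square that misses $p$. The resulting closed walk in $T_s$ still winds around $p$. This proves the diameter bound. The faces meeting a given square are thus faces of a union of $O(1)$ walls, and (E) bounds their number.

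The symmetric difference of two distinct paths of $B_F$ with common ends is a nonempty subgraph with even degrees. It either contains an edge off $C_F$ or equals $C_F$. In the second case it contains an edge separating $F$ from another face or from the exterior. In both cases it contains an edge that is the only copy of its image in $\Gamma$. The perturbed lengths of the two paths therefore differ.

Finally, cut $C_F$ at the ends of walls and at the ends of pairwise intersections of walls. Every other vertex of $S_s$ has degree two, so we obtain $O(1)$ paths, each mapping onto a subpath of a wall. A path in $B_F$ that maps onto a geodesic of $\Gamma$ is a geodesic of $B_F$. $\square$

**Proposition A.3.** *Let $J=1+\log(s_{\max}/\eta)$. Then $H_\eta$ has $O(M^2J^4/\eta^2)$ faces, and*
$$d_{H_\eta}(x,y)\le d(x,y)+O(\eta J^2)\qquad\text{for all }x,y\in Z_\eta .$$

*Proof.* **Distances.** First let $x,y\in S_s$ with $s\ge\eta$ and $d(x,y)=O(s)$. Their geodesic meets $O(1)$ walls of scale $s$, each in a subpath. It thus consists of subpaths of $S_s$ and $O(1)$ passages through faces. Applying Lemma A.1 to each passage gives an additive error $O(\eta J)$.

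Now let $x,y\in T_s$. If $s=s_{\max}$, or if their geodesic misses $T_{2s}$, then $d(x,y)=O(s)$ by Lemma A.2 and the first case applies. Otherwise let $x'$ and $y'$ be its first and last vertices in $T_{2s}$. Then $d(x,x')$ and $d(y',y)$ are $O(s)$, and the first case applies to both pairs. The error for $(x,y)$ exceeds that for $(x',y')$ by $O(\eta J)$. Downward induction over the $J$ scales proves the claim.

**Faces.** Delete from each fan path its parts on $C_F$, and call the images of the closures of the remaining parts *arcs*. By Lemma A.2(3), each fan path gives $O(1)$ arcs. An arc has length $O(s)$ and lies, apart from its ends, in the open face $F$. Call walls and arcs *strokes*. Their union is $H_\eta$.

We claim that any two strokes, of any scales, meet in $O(1)$ components. This is clear for two walls.

Let $A$ be an arc in $F$ and let $Q$ be any geodesic of $\Gamma$. Since $Q$ meets each of the $O(1)$ walls touching $F$ in a subpath, it makes $O(1)$ passages through $F$. Each passage lifts to a geodesic of $B_F$ and so meets the lift of $A$ in a subpath. This settles the case of an arc and a wall.

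Let $A$ and $A'$ be arcs in $F$ and $F'$. By the previous case, the interior of $A$ meets $F'$ in $O(1)$ open intervals, and the interior of $A'$ meets $F$ in $O(1)$ open intervals. Take one interval of each kind, with common vertices $x$ and $y$. Their subpaths from $x$ to $y$ both lie in $F\cap F'$. One is shortest in $B_F$ and the other in $B_{F'}$, so they have the same perturbed length and coincide. This proves the claim.

By Lemma A.1, summed over $\eta'\ge\eta$, a square of side $s$ meets $O(Js/\eta)$ strokes of scale $s$. For $s'\le s$, a stroke of scale $s$ is covered by $O(s/s')$ squares of side $s'$. The number of meeting pairs of scales $s$ and $s'$ is therefore
$$O\Big(\frac{M^2}{s^2}\cdot\frac{Js}{\eta}\cdot\frac s{s'}\cdot\frac{Js'}\eta\Big)=O\Big(\frac{M^2J^2}{\eta^2}\Big).$$
This also bounds the number of strokes of scale $s$. Summing over pairs of scales and applying (E) completes the proof. $\square$

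## Appendix B. Approximation of segmentations

We use a standard parity fact. A set $Z$ of interior edges is the boundary of a pixel set $A$ exactly when every vertex off the frame has even degree in $Z$. The set $A$ is then unique up to complementation. We say that $Z$ *splits* two pixels if exactly one of them lies in $A$. Splitting is additive modulo two. The interior edges of a closed walk, taken modulo two, do not split two pixels outside a square containing the walk.

*Proof of Theorem 6.1.* Let $\eta$ be the least power of two that is at least $C_1h\log^2m$, where $C_1$ is a large constant. If $C$ is large relative to $C_1$, then $\eta\le\delta\le M$. Moreover $J\le3\log m$. By Proposition A.3, $H=H_\eta$ has at most $m$ faces, so it suffices to construct $u'$ with $\partial u'\subseteq H$.

For a vertex $x$, let $\pi(x)\in Z_\eta$ be obtained by rounding each coordinate to the nearest permitted value. Join $x$ to $\pi(x)$ by a fixed *connector* of at most $\eta$ edges, chosen in the frame if $x$ is on the frame. By Proposition A.3 there is $\rho=O(h\log^4m)$ with $\rho\ge2\Lambda\eta$ such that
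$$d_H(\pi(x),\pi(y))\le d(x,y)+\rho\qquad\text{for all }x,y. \tag{2}$$
We choose $C$ so that $\delta\ge4\rho$.

**Step 1: small components.** Call a connected component of $\partial u$ *small* if it has fewer than $\delta$ edges. Let $\Sigma$ be the union of the other components. Call a pixel an *anchor* if it is farther than $\delta$ from $\Sigma$ and does not touch the bounding box of a small component.

Every pixel farther than $\delta$ from $\partial u$ is an anchor. A component with $t$ edges excludes $O(\delta t)$ pixels, whether it is small or not. Hence there are $O(\delta|\partial u|)$ non-anchors.

Anchors $p,p'$ with different labels lie in different faces of $\Sigma$. To see this, let $Z\subseteq\partial u$ be the boundary of $\{u=u(p)\}$. It splits $p$ and $p'$, and so does its intersection with some component of $\partial u$. The pixels touching the bounding box of a small component form a rectangle with sides at most $\delta+1<M$. The complement of this rectangle is connected and contains $p$ and $p'$. The splitting component is therefore not small.

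**Step 2: few pieces.** Let $\Sigma_0\subseteq\Sigma$ be minimal under inclusion such that anchors with different labels lie in different faces. If $\Sigma_0$ is empty, a constant $u'$ suffices. Otherwise, by minimality, every edge of $\Sigma_0$ separates two different faces that both contain anchors. So there are $f\ge2$ faces, and each contains a $\delta\times\delta$ block of pixels.

Every face has at least $\delta$ boundary edges in $\Sigma_0$. Indeed, either all $\delta$ rows through its block contain such an edge, or some whole row lies in the face. In the second case, all $\delta$ columns through the block of another face contain one. Hence $f\le2|\Sigma_0|/\delta$.

The union of $\Sigma_0$ and the frame has minimum degree two and cycle rank $f$. Cutting $\Sigma_0$ at frame vertices and at vertices of degree at least three therefore gives at most $3f$ paths and cycles. Cut these further into *pieces* of at most $\delta/(4\Lambda)$ edges. This can be done with $O(|\Sigma_0|/\delta)$ pieces. The boundary of each face, apart from frame edges, is a union of pieces.

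**Step 3: replacement.** Replace each piece $P$, with ends $x$ and $y$, by a shortest $H$-path $P'$ from $\pi(x)$ to $\pi(y)$. Let $\Sigma'$ be the union of these paths. By (2),
$$g(\Sigma')\le g(\Sigma_0)+O(\rho|\Sigma_0|/\delta)\le(1+O(\rho/\delta))\operatorname{Per}_g(u).$$

The closed walk formed by $P$, $P'$ and the two connectors stays within distance $\eta+\delta/4+\rho\le\delta$ of $x$. It thus splits no two anchors.

Let $p,p'$ be anchors with different labels, and let $Z\subseteq\Sigma_0$ be the boundary of the face of $p$. Add to $Z$, modulo two, the closed walks of all its pieces, and discard frame edges. The result still splits $p$ and $p'$. The pieces cancel. The connectors cancel too, since $Z$ has even degree off the frame. So the result lies in $\Sigma'$, and $p,p'$ lie in different faces of $\Sigma'$.

Give each face of $\Sigma'$ the common label of its anchors, or any label of $u$ if it has none. The resulting $u'$ agrees with $u$ on all anchors, and $\partial u'\subseteq\Sigma'\subseteq H$. Both inequalities follow for large $C$. $\square$

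*Proof of Corollary 6.4.* For large $C'$, the assumption on $m$ gives $1\le\Delta_m\le\varepsilon^2M/(8CL)$. Put $\delta=\lfloor\varepsilon M/(2CL)\rfloor$. Then $\Delta_m\le\varepsilon\delta/2$ and $\delta\le M/2$. Apply Theorem 6.1 to a minimizer $u$. The length and the fidelity each grow by at most $\frac\varepsilon2\operatorname{Per}_g(u)\le\frac\varepsilon2\mathcal E(u)$. $\square$

## Appendix C. Lower bounds

We build $g$ from pixel paths called strands, charging one unit for each label change along a strand. The strands run side by side and then pass through a radix sort. As a result, the coarse shape of a boundary determines between which strands it must pass.

### C.1. Construction

Put $\lambda=\log m$ and $c_0=10^{-5}$, and take $c$ sufficiently small. Let $w=\lfloor c_0h/\lambda\rfloor\ge1$. Let $K=2^D$ be the least power of two with $Kw\ge\delta$. The hypotheses give
$$w\ge\frac{c_0h}{2\lambda},\qquad 3\le D\le\lambda,\qquad n:=Kw<2\delta .$$
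Set $W=4\delta$ and $P=(6D+5)W\le44\lambda\delta$. Let $k\ge0$ be the largest integer with $T:=(2k+2)P\le M/16$, and put $G=2k+1$. Then
$$G\ge\frac{M}{64P}\ge\frac M{2816\,\lambda\delta}. \tag{3}$$

**Profiles.** An index $\alpha\in\{0,\dots,n-1\}$ belongs to the *bundle* $\lfloor\alpha/w\rfloor$. We write bundle numbers with $D$ binary digits, the most significant first.

Define even functions $f_\alpha$ on $[-P,P]$ as follows. On $[0,5W]$ put $f_\alpha=\alpha$. Then perform stages $i=1,\dots,D$, each with two phases.

- *Lift.* During time $2W$, the profiles whose $i$th digit is one rise by $W$ with slope $1/2$. The others stay constant.
- *Compression.* During time $4W$, each profile moves linearly to its rank in $\{0,\dots,n-1\}$ among the current values.

The profiles are $1/2$-Lipschitz with values in $[0,2W]$. Two profiles keep their order and differ by at least one, except possibly during a lift in which their digits differ.

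**Strands.** Index pixels by $(x,y)\in\mathbb Z^2$, with the origin at a central pixel. Put $t=x+y$ and $t'=y-x$. For integers $|a|,|b|\le k$, *gadget* $(a,b)$ consists of the $n$ *ascending strands*
$$y=\lfloor t/2+Pb+f_\alpha(t-2Pa)\rfloor,\qquad |t-2Pa|\le P .$$
Each is a pixel path that steps right or up, and it satisfies $-1\le t'-2Pb\le4W$. Its *core* is the part with $|t-2Pa|\le5W$. We call $b$ the *level* of the gadget.

The reflection $x\mapsto-x$ exchanges $t$ and $t'$ and produces the *descending* strands. All strands lie in $|t|,|t'|\le T-P$. Each edge is crossed by at most two strands of each kind.

**Weights.** The columns with $x\le-M/4$ and those with $x\ge M/4$ form two *flanks*, each with at least $M/5$ columns. An edge between $(x,y)$ and $(x,y+1)$ in a flank has *surcharge* one if $P$ does not divide $y$. All other surcharges are zero. Define
$$g(e)=1+\text{surcharge}(e)+\#\{\text{strands crossing }e\}\in\{1,\dots,5\}.$$
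Thus $\operatorname{Per}_g$ is the number of label changes along rows, columns and strands, plus the surcharges paid.

**Tests.** For a level $b$ and an even bundle $j$, put $\tau=jw$. Extend $f_\tau$ with period $2P$ to $|t|\le T-P$, and then linearly to the value zero at $|t|=T$. Put
$$Y(t)=\lfloor t/2+Pb+f_\tau(t)\rfloor\qquad(|t|\le T).$$
Continue $Y$ by the constants $y_-=P(b-k-1)$ on the left and $y_+=P(b+k+1)$ on the right. *Test* $(b,j)$ is the segmentation with $u(x,y)=1$ if $y>Y(x+y)$, and $u(x,y)=0$ otherwise.

Since $Y$ has steps zero or one, $u$ is nondecreasing in $y$ and nonincreasing in $x$. Its two regions are connected. It changes once in every column, once in each row with $y_-<y\le y_+$, and in no other row. It pays no surcharge, and $\operatorname{Per}_g(u)\le10M$.

Call a pixel *pinned* if $|y-Y(t)|\ge\delta+2$. By monotonicity, a pinned pixel is farther than $\delta$ from $\partial u$, so every $\delta$-displacement keeps its label.

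### C.2. Rigidity of the tests

**Lemma C.1.** *Let $u$ be test $(b,j)$. Let $u'$ be a $\delta$-displacement of $u$ with $\operatorname{Per}_g(u')\le\operatorname{Per}_g(u)+X$, where $X<M/10$. Apart from the strands of bundle $j$ at level $b$, at most $X/2$ ascending strands have a core pixel at which $u'\ne u$.*

*Proof.* We first show that $u'$ has at least as many changes as $u$ along every column and every strand.

The two ends of a column are pinned and have different labels. Along a descending strand $u$ is monotone. At the ends of such a strand $t'$ is an odd multiple of $P$, so $|y-Y(t)|\ge P/2-2W-1$ and both ends are pinned. Ascending strands of other levels are pinned throughout. On strands of bundle $j$ at level $b$, the label $u$ is constant.

It remains to consider a strand $\alpha$ of another bundle at level $b$. Move outward from its core in either direction. The label $u$ can change only during a lift in which the digits of $\alpha$ and $\tau$ differ. During such a lift the integer $y-Y(t)$ is monotone, so $u$ changes at most once. At the end of the lift $|y-Y(t)|\ge W-n\ge\delta+2$. Hence every change is followed by a pinned pixel before the next change.

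At the first differing digit, the lifted profile is already the higher one, so no change occurs there. The run of constant $u$ containing the core therefore has pinned pixels on both sides of the core. Consequently $u'$ has at least as many changes as $u$ along this strand, and at least two more if it differs from $u$ on the core.

Now suppose that $u'$ is constant on a row $y$ with $y_-<y\le y_+$. Say its label is zero. In the left flank, the pixels at heights from $y_-+\delta+2$ to $y_+$ are pinned with label one. So every column of that flank has a change between heights $z$ and $z+1$ for some $z$ with $y_-<z\le y_-+\delta+1$, and this change is surcharged. If the label is one, the same argument applies in the right flank, with $y_+-\delta-2\le z<y_+$.

In either case $u'$ pays surcharges of at least $M/5$, while it saves at most $y_+-y_-\le M/16$ row changes. This contradicts $X<M/10$. Hence $u'$ saves nothing on rows either, and the bound follows. $\square$

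### C.3. Counting superpixels

*Proof of Theorem 6.2.* Fix a partition into at most $m$ sets. Suppose that every test and every reflected test has a $\delta$-displacement that is constant on these sets and has excess length at most $X=wG/4$. Note that $X<M/10$. Fix one such displacement for each.

Consider the odd bundles $j\le K-3$. Each gadget has at least $3K/8$ of them. Call a strand in such a bundle *sound* if the displacement of every ascending test agrees with that test on the strand's core.

There are $GK/2$ ascending tests. By Lemma C.1, at most $G^2Kw/16$ of these strands are not sound. So at most $G^2K/16$ pairs of a gadget and one of these bundles lack a sound strand. It follows that at least $3G^2/4$ gadgets have at least $K/8$ bundles containing a sound strand. The same holds for the reflected gadgets and tests.

Pair gadget $(a,b)$ with the reflection of gadget $(b,a)$. In at least $G^2/2$ pairs, both members have at least $K/8$ such bundles. The cores of the two members traverse the square
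$$|t-2Pa|\le5W,\qquad |t'-2Pb|\le5W$$
between opposite pairs of sides. Hence every core of one shares a pixel with every core of the other. Choose one sound strand from each such bundle, and one common pixel for each pair of chosen strands in paired gadgets. This gives at least $G^2K^2/128$ choices.

Any two choices differ in the level or bundle of their ascending strands, or in those of their descending strands. By symmetry assume the former, with $(b,j)<(b',j')$ lexicographically. Test $(b,j+1)$ gives the first pixel label zero and the second label one. By soundness, so does its displacement. The two pixels therefore lie in different sets of the partition.

Thus $m\ge G^2K^2/128$. However, (3) gives
$$GK\ge\frac M{2816\,\lambda w}\ge\frac{\sqrt m}{2816\,c_0}>35\sqrt m,$$
a contradiction.

So for some test or reflected test, every $\delta$-displacement constant on the sets has excess length greater than $wG/4$. By (3), its relative excess is at least
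$$\frac{wG}{40M}\ge\frac{ch}{\delta\lambda^2}.\qquad\square$$

### C.4. Power diagrams

*Proof of Proposition 6.3.* Let $\ell=\lfloor\sqrt M\rfloor$ and index pixels by $0\le x,y<M$. Put $u=1$ if $\lfloor y/\ell\rfloor>\lfloor x/\ell\rfloor$ and $u=0$ otherwise. Let $g=1$ on the staircase $\partial u$ and $g=\Lambda$ on the other interior edges. Then $\operatorname{Per}_g(u)\le2M$. Any $\delta$-displacement changes label in all but $O(\delta+\ell)$ of the $2M$ rows and columns. It remains to show that only $O(m^2\sqrt M)$ staircase edges separate cells.

If an edge separates two cells, a nonzero difference of two of the quadratics vanishes somewhere on the unit segment joining the two pixel centers. The zero set of such a difference splits into $O(1)$ points and smooth arcs. On each arc the slope either stays in $[1/2,2]$ or stays outside $(1/2,2)$.

An arc of the first kind meets $O(1)$ of these segments on each of the $O(M/\ell)$ straight runs of the staircase. Along an arc of the second kind, $y-x$ is monotone at a rate bounded below. Such an arc has length $O(\ell)$ in the diagonal band containing the staircase, so it meets $O(\ell)$ segments. Summing over at most $m^2$ differences proves the bound. $\square$

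## Appendix D. Running time of Algorithm 1

*Proof of Proposition 5.1.* The preceding proofs use the perturbation only to make geodesics unique in $\Gamma$ and in all bricks. Give each edge the weight $(g(e),r_1(e),r_2(e))$, compared lexicographically, where $r_1(e)$ and $r_2(e)$ are independent uniform integers from a sufficiently large polynomial range.

We use the isolation argument of [MVV]. Fix two vertices, an edge $e$ and all random values but one value of $e$ in the component under consideration. At most one choice of that value produces both a shortest path through $e$ and a shortest path avoiding $e$. By a union bound, $r_1$ makes all geodesics of $\Gamma$ unique with probability at least $1-1/(2N)$. The bricks are then independent of $r_2$. Apply the same argument to $r_2$ and the edges having a single copy in a brick, which suffice by the proof of Lemma A.2. This gives uniqueness in all bricks with the same probability.

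Each wall of scale $s$ is found by Dijkstra's algorithm in a square of side $O(s)$. A brick has $O(s^2)$ vertices and $O(s)$ boundary vertices. For a plane graph with $n$ vertices, Klein's data structure [K1] is built in $O(n\log n)$ time. It returns distances from vertices of the outer face in $O(\log n)$ time, and shortest paths in $O(\log n)$ time per edge.

An $\eta$-fan needs $O(s^2/\eta)$ distance queries and contains $O((s/\eta)\log N)$ paths of $O(s)$ edges each. Summing over $\eta$ gives $O(s^2\log^2N)$ time per brick. There are $O(N/s^2)$ bricks at each of $O(\log N)$ scales. The final merging takes $O(N\log N)$ time. $\square$
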